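\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\indep}{\perp\!\!\!\perp}
\def\A{\mathcal{A}}
\def\LL{\mathcal{L}}
\def\V{\mathcal{V}}
\def\U{\mathcal{U}}
\def\syx{\mathcal{S}_{Y|X}}
\def\senv{\mathcal{S}_{\rm env}}
\def\dist{{\rm dist}}
\def\rmspan{{\rm span}}
\def\tr{{\rm tr}}

\title{Sufficient Dimension Reduction via Recursive Random-Splitting
for Arbitrarily Correlated Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The random-partition estimator of Hung and Huang is consistent for the central subspace when the active covariates are marginally dependent on the response and all others are nearly independent of it. Later estimators reach the optimal rate under eigenvalue conditions on the covariance matrix. Without such conditions, the known ways to reach this rate examine almost all of the $p^s$ possible active sets of size $s$. We propose a method with three ingredients: (1)~List the subsets of size $\lceil s/2\rceil$, then alternately rescale the list and split it at random. (2)~Build a small envelope subspace from the resulting candidate sets by stagewise least squares. (3)~Apply sliced inverse regression in the envelope. For fixed $s$, the estimator attains the minimax rate $(\log p)/n$, and it is consistent whenever $\log p=o(n)$. It needs no marginal signal condition, and its error bound involves no eigenvalue of the covariance matrix, which may be unknown and singular. Its cost grows as $p^{(1+\eta)\lceil s/2\rceil}$ for any $\eta>0$, roughly the square root of the cost of exhaustive search. Collinearity of the active covariates affects only the cost, through a logarithmic factor. Sure screening and exact selection are also proved.
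\end{abstract}

\section{Introduction}

A regression with many more covariates than observations can be studied only after the covariates have been compressed. Consider a response $Y\in\mathbb{R}$ and a centered vector $X\in\mathbb{R}^p$ with covariance matrix $\Sigma$. Sufficient dimension reduction (SDR) seeks a $p\times d$ matrix $B$ for which
\begin{equation}\label{sdr}
Y\indep X\mid B^\top X .
\end{equation}
The smallest such column space is the central subspace $\syx$ (Cook, 1994). Sliced inverse regression (SIR; Li, 1991) estimates it from the eigenvectors of $\Sigma^{-1}{\rm cov}\{E(X|Y)\}$, but the sample version is undefined when $p>n$. One remedy is to work inside a low-dimensional envelope subspace $\senv$ that contains $\syx$, at least approximately (Cook, Li and Chiaromonte, 2007). We write $\A$ for the set of nonzero rows of $B$ and suppose $|\A|\le s$.

Hung and Huang (2019) form envelopes by partitioning the covariates at random and keeping the blocks with large distance correlation with $Y$. Their main result, Theorem~2.3 of the arXiv version, shows that the integrated estimator iRP-SDR is consistent if $|\A|$ is finite and $\log p=o(n^{(1-2\kappa_2)/3})$ for some $\kappa_2<1/2$. Besides a tail condition (C1) and consistency of SIR, it uses two marginal conditions. Every block that meets $\A$ must have squared distance correlation of order at least $n^{-\kappa_2}$ (C2), and every other block must have $o(n^{-\kappa_2})$ (C3). Correlation among covariates can destroy both. Condition (C3) typically fails in an equicorrelated design. Condition (C2) can fail when active covariates cancel, as when $X_1=Z+\epsilon U$, $X_2=Z$, and $Y$ depends only on $U$.

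One branch of later work replaces (C2)--(C3) by conditions on the eigenvalues of $\Sigma$. Under these, sparse SIR attains the optimal squared error, of order $s(\log p)/n$ up to the form of the logarithm. See Lin, Zhao and Liu (2019), Tan, Shi and Yu (2020), Lin {\it et al.} (2021), Zeng, Mai and Zhang (2024), and the random-projection method of Zhang, Wu and Chen (2026).

A second branch allows any design and pays in accuracy or in computation. The Lasso has a squared prediction error of order $\{(\log p)/n\}^{1/2}$ times the $\ell_1$-norm of the coefficients, and this norm is unbounded under cancellation. Zhang, Wainwright and Jordan (2014) give complexity-theoretic evidence that polynomial-time methods cannot reach the optimal rate for all designs. Best subset selection reaches it (Raskutti, Wainwright and Yu, 2011) at cost $p^s$. Random subspaces of size $r$ need about $(p/r)^s$ draws to cover $s$ jointly acting covariates (Tian and Feng, 2023).

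The closest results concern sparse linear regression. Kelner {\it et al.} (2023) reduce the search to a dictionary of about $p^{s-1/2}$ directions when $\Sigma$ is arbitrary but known. Har-Peled, Indyk and Mahabadi (2018) save about one factor of $p$ in approximating the smallest residual. Price, Silwal and Zhou (2022) reach an exponent near $s/2$ for solving sparse linear equations. They match the two halves of the solution over a grid, whose size is a power of order $s$ of the inverse accuracy. Chandrasekaran, Meka and Stavropoulos (2025) obtain polynomial time for arbitrary designs when the support is drawn at random. For noisy data, an arbitrary design and an arbitrary support, we know of no method that attains the optimal rate with an exponent of $p$ below $s-O(1)$.

This paper gives such a method, called recursive random-splitting SDR (rRS-SDR). It removes (C2) and (C3), extends the range of dimensions to $\log p=o(n)$, and attains the optimal rate for fixed $s$, with exponent $(1+\eta)\lceil s/2\rceil$.

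Several ingredients are borrowed. Halving the support appears in Price, Silwal and Zhou (2022), and boosting over a dictionary in Kelner {\it et al.} (2023). Our rescaling is a subspace version of the transforms of Tyler (1987) and Forster (2002), regularized in the manner of Chen, Wiesel and Hero (2011). Such transforms are used repeatedly in Hopkins {\it et al.} (2020). Our splits are the Gaussian filters of Becker {\it et al.} (2016), and adapting the geometry to each cell follows Andoni and Razenshteyn (2015). The new point is a dichotomy, Lemma~\ref{lem.dich}. After rescaling, either a bounded set of covariates absorbs the cancellation between the two halves, or a random split tends to keep the halves together while discarding almost all other subsets. No grid on the coefficients is needed.

\section{Method: Recursive Random-Splitting SDR}

The procedure has three steps.
\begin{enumerate}\itemsep=0pt
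\item Recursive splitting produces a family of small candidate sets. Any given sparse linear combination is correlated with the span of one of them (Section~\ref{sec.sketch}).
\item Each slice indicator is regressed on the best candidate, in stages. The selected candidates span the envelope (Section~\ref{sec.est}).
\item SIR is applied in the envelope, using fresh observations (Section~\ref{sec.est}).
\end{enumerate}
Costs count operations on real numbers, including square roots and normal random draws. All proofs are in the Appendix.

\subsection{A sketch of $\bm{\senv}$ via rescaling and random-splitting}\label{sec.sketch}

This step does not use the response. Its input is a number $\tau\ge1$ and vectors $z_1,\ldots,z_p$ of length at most one, in a Euclidean space of dimension at most $n$. For $S\subseteq\{1,\ldots,p\}$, let $Z_S$ have columns $z_j$, $j\in S$, and let $P_S$ be the orthogonal projection onto their span. Fix $\eta\in(0,1]$, assume $p\ge\max(s,2)$, and put
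\begin{equation}\label{const}
\begin{gathered}
k=\lceil s/2\rceil,\qquad a=20\sqrt k/\eta,\qquad t=a+1+\sqrt k,\qquad \alpha=(12a)^{-2},\\
m=2(t+3)^2e^{a^2/2},\qquad \gamma=8e^{-a^2/2},\qquad T=\lceil 6e^{(t+3)^2/2}\rceil,\\
J=\lceil 4km^2\rceil,\qquad u_0=k(J+1).
\end{gathered}
\end{equation}
These constants depend only on $(s,\eta)$.

We grow a tree whose nodes are nonempty lists $\LL$ of $k$-subsets. The root lists all $k$-subsets. A bar denotes an average over $S\in\LL$. Each node is processed as follows.
\begin{itemize}
\item[(S1)] \emph{Rescale.} For a positive definite matrix $G$, define
\[
U_S(G)=Z_S\big(Z_S^\top G^{-1}Z_S+\tau^{-2}I_k\big)^{-1}Z_S^\top .
\]
Start from $G_0=I$ and iterate $G_{i+1}=I+m\,\overline{U}(G_i)$. Let $G$ be the first $G_i$ for which $G_{i+1}\preceq2G_i$. Choose a square matrix $R$ with $R^\top R=G^{-1}$, and set $\Pi_S=R\,U_S(G)R^\top$.

\item[(S2)] \emph{Report.} For $i=1,\ldots,J$ in turn, choose $S^{(i)}\in\LL$ to minimize $\|\sum_{l\le i}(\Pi_{S^{(l)}}-\overline\Pi)\|_F$, with repetitions allowed. Let $F=\bigcup_i S^{(i)}$. Report the \emph{candidates} $F\cup S$ for all $S\in\LL$.

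\item[(S3)] \emph{Split.} Draw independent $g_1,\ldots,g_T\sim N(0,I)$ and form the possibly overlapping cells
\[
\LL_i=\{S\in\LL:\ g_i^\top\Pi_Sg_i\ge t^2\}.
\]
The children of $\LL$ are the cells with $1\le|\LL_i|\le\gamma|\LL|$.
\end{itemize}
The depth of the tree is at most $l_*=\lfloor k\log p/\log(1/\gamma)\rfloor$. We grow $\lceil2^{l_*+1}\log p\rceil$ independent trees and pool their candidates.

\begin{thm}[sketch]\label{thm.sketch}
The procedure reports at most $8p^{(1+\eta)k}\log p$ candidates, each of size at most $u_0$. It uses
\[
O\big\{e^{2a^2}n^4\,p^{(1+\eta)k}\log p\,\log(2\tau)\big\}
\]
operations. Let $v=\sum_jb_jz_j$ be fixed, where $b$ has at most $s$ nonzero entries and $\|b\|\le\tau\|v\|$. With probability at least $1-p^{-2}$, some candidate $E$ satisfies
\[
\|P_Ev\|^2\ge\alpha\|v\|^2 .
\]
\end{thm}

Neither $u_0$ nor $\alpha$ depends on $\tau$ or on the geometry of the $z_j$. We may therefore apply the theorem again after projecting out a current fit, however collinear the projected vectors are. This is what produces the optimal rate.

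\subsection{Estimation of $\bm{\syx}$}\label{sec.est}

Write $\|b\|_\Sigma^2=b^\top\Sigma b$, with associated distance $\dist_\Sigma$. We allow $\Sigma$ to be singular and identify $b$ with the random variable $b^\top X$. Fix a partition of the range of $Y$ into $H$ slices. Let $W_h$ be the indicator of slice $h$, and $\pi_h=E(W_h)$. Let $\beta_h\in\rmspan(B)$ be such that $\beta_h^\top X$ is the $L_2$-projection of $W_h$ onto the linear functions of $B^\top X$. Put
\[
\Gamma=[\,\pi_1^{-1/2}\beta_1,\ldots,\pi_H^{-1/2}\beta_H\,].
\]
The observations are independent copies of $(Y,X)$, whose law may depend on $n$. We assume (\ref{sdr}) and the following.
\begin{itemize}\itemsep=2pt
\item[(D1)] $E\exp\{(b^\top X)^2/\sigma^2\}\le2$ whenever $\|b\|_\Sigma=1$.
\item[(D2)] $E(X|B^\top X)$ is linear in $B^\top X$, $\min_h\pi_h\ge\pi_0>0$, and the $d$-th eigenvalue of $\Gamma^\top\Sigma\Gamma$ is at least $\lambda>0$.
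\item[(D3)] $|\A|\le s$, and the correlation matrix of $X_\A$ has smallest eigenvalue at least $\kappa^{-2}$, where $\kappa\ge1$.
\end{itemize}
Condition (D2) consists of the usual linearity and coverage conditions of SIR. Under it, the nonzero eigenvalues of $\Gamma^\top\Sigma\Gamma$ are those of the SIR kernel matrix; see Chen and Li (1998) for this least squares view. Condition (D3) says nothing about inactive covariates, and $\kappa$ will enter only the cost. Every centered normal design satisfies (D1) and the linearity condition.

Let $\theta=1-\alpha/4$ and $L=\lceil4\alpha^{-1}\log n\rceil$. Take disjoint batches of sizes
\[
n_l=\lfloor \alpha n\,\theta^{L-l}/8\rfloor,\qquad l=1,\ldots,L .
\]
They use at most $n/2$ observations, and the remaining ones are held out. For each slice $h$, start from $\widehat\beta_{h,0}=0$. An empty batch leaves the fit unchanged. Otherwise, stage $l$ proceeds as follows, with $\bm X$ the design matrix of batch $l$.
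\begin{enumerate}\itemsep=0pt
\item Scale the nonzero columns of $\bm X$ to unit length and project them onto the orthogonal complement of $\bm X\widehat\beta_{h,l-1}$. Run the sketch on these vectors with $\tau=\kappa\sqrt{2n}$.
\item For each candidate $E$, regress $W_h$ on $\widehat\beta_{h,l-1}^\top X$ and $X_E$, without intercept. The fit with the smallest residual sum of squares defines $\widehat\beta_{h,l}$ and the selected set $E_{h,l}$.
\end{enumerate}
Set $\widehat\A=\bigcup_{h,l}E_{h,l}$. The envelope is $\rmspan\{e_j:j\in\widehat\A\}$, where $e_j$ is the $j$-th coordinate vector.

On the held-out data, compute the slice proportions $\widehat\pi_h$, the slice means $\bar X_h$, and the second moment matrix $\widehat\Sigma$. Our estimator $\widehat B$ consists of the $d$ leading eigenvectors of $\sum_h\widehat\pi_h\bar X_h\bar X_h^\top$ relative to $\widehat\Sigma$, both restricted to the envelope. Directions with zero sample norm are discarded. If fewer than $d$ directions remain, all are kept.

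The importance of $X_j$ is measured by
\[
\omega_j=\sum_h\pi_h^{-1}\dist_\Sigma\big(\beta_h,\{b:b_j=0\}\big)^2 .
\]
This is the amount by which the trace of the SIR kernel matrix falls when $X_j$ is deleted, as in Yu, Dong and Zhu (2016). For $j\in\widehat\A$, let $\widehat\omega_j$ be the fall in the trace of the held-out sample kernel matrix when $j$ is deleted from $\widehat\A$. Define
\[
\Delta_n=e^{2a^2}\,\frac{\log p}{n}=e^{800\lceil s/2\rceil/\eta^2}\,\frac{\log p}{n}.
\]
Below, $C_0$ is a sufficiently large constant that depends only on $(\sigma,\pi_0)$.

\begin{thm}[sure screening and exact selection]\label{thm.screen}
Assume (D1)--(D3), $p\ge n$ and $\Delta_n\le1/C_0$. Then $|\widehat\A|\le5He^{2a^2}\log n$, and the following hold with probability at least $1-C_0/p$.
\begin{itemize}\itemsep=0pt
\item[(a)] $\widehat\A$ contains every $j$ with $\omega_j\ge C_0\Delta_n$.
\item[(b)] If $C_0\Delta_n\le c\le\min_{j\in\A}\omega_j/16$, then $\{j\in\widehat\A:\widehat\omega_j>c\}=\A$.
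\end{itemize}
\end{thm}

Estimation needs no lower bound on the $\omega_j$. For a $\Sigma$-orthonormal basis $b_1,\ldots,b_d$ of $\rmspan(B)$, let
\[
\ell(\widehat B,B)=\sum_{i=1}^d\dist_\Sigma\big(b_i,\rmspan(\widehat B)\big)^2 .
\]
When $\widehat B$ has rank $d$, this equals $d(1-\rho^2)$, where $\rho$ is the trace correlation between $\widehat B^\top X$ and $B^\top X$. Our main result is the following.

\begin{thm}[consistency, rate and cost]\label{thm.main}
Assume (D1)--(D3), $p\ge n$ and $\Delta_n\le1/C_0$. With probability at least $1-C_0/p$,
\[
\ell(\widehat B,B)\le C_0\Delta_n/\lambda .
\]
The estimator is computed in at most
\[
C_0\,n^6\,p^{(1+\eta)\lceil s/2\rceil}\log(2\kappa)
\]
operations. In particular, if $(s,\eta,\sigma,\pi_0,\lambda)$ are fixed and $\log p=o(n)$, then $\ell(\widehat B,B)=O_P\{(\log p)/n\}$, uniformly in $\Sigma$, $B$ and $\kappa$.
\end{thm}

\subsection{Tuning parameters and choice of $\bm d$}\label{sec.tune}

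The envelope requires the slices, $\eta$, and upper bounds $s$ and $\kappa$. It uses no knowledge of $\Sigma$, $\sigma$, $\lambda$ or $d$. A very crude $\kappa$ suffices: taking $\kappa=e^n$ costs one more factor of $n$ and leaves the error bound unchanged. For fixed $s$, letting $\eta$ decrease slowly gives consistency with exponent $\lceil s/2\rceil+o(1)$. The bounds also allow $s$ to grow as a small multiple of $\log(n/\log p)$.

The structural dimension can be read from the held-out eigenvalues. If $C_0\Delta_n\le c\le\lambda/16$, exactly $d$ of them exceed $c$ on the event of Theorem~\ref{thm.main}.

\section{Characteristics of rRS-SDR}

\begin{enumerate}
\item[(A1)] \emph{The Euclidean conclusion of Hung and Huang is recovered.} No estimator can be consistent in the Euclidean metric for every $\Sigma$, because an active covariate may have a near duplicate. Suppose, however, that $s$ is fixed and $\min_{j\in\A}\omega_j\ge n^{-\kappa_2}$. Theorem~\ref{thm.screen}(b) then applies for every $\kappa_2<1$ and $\log p=o(n^{1-\kappa_2})$. SIR on the selected covariates coincides with SIR on $X_\A$ with probability tending to one. It therefore inherits the Euclidean consistency and any limit law of that oracle estimator. The assumptions are not literally nested in theirs: (D1) is a scale-free counterpart of (C1), and $\omega_j$ measures a partial effect instead of a marginal one.

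\item[(A2)] \emph{Collinearity has no statistical price.} The bound in Theorem~\ref{thm.main} is the same for independent covariates, for factor designs, and for indices formed from exponentially small differences between covariates. The active set may be chosen adversarially given $\Sigma$.

\item[(A3)] \emph{The rate and the range of $p$ cannot be improved.} Lower bounds of this order are known (Tan, Shi and Yu, 2020; Lin {\it et al.}, 2021). We record a version within (D1)--(D3).
\end{enumerate}

\begin{prop}\label{prop.lower}
Let $p\ge17$. For any estimator $\widetilde B$ of a single direction, there is a law satisfying (D1)--(D3) with $d=1$, $s=2$, $\kappa=1$ and absolute constants $(\sigma,\pi_0,\lambda)$, under which
\[
P\Big[\ell(\widetilde B,B)\ge\min\Big\{\frac18,\frac{\log(p-1)}{16n}\Big\}\Big]\ge\frac12 .
\]
\end{prop}

\section{Discussion}

A random partition of the covariates detects a cancelling group only if the whole group happens to fall into one block. The splits used here respond to the cancellation itself, since it makes the two halves of the group nearly parallel. This halves the exponent of the search and makes conditions on the inactive covariates' correlations unnecessary.

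The contribution is theoretical, and we report no numerical results. The constants in (\ref{const}) were chosen to shorten the proofs and are far too large for practice. The error bound is exponential in $s$, whereas that of exhaustive search is linear in $s$. When restricted eigenvalue conditions hold, convex methods remain much faster. We do not know whether the exponent $s/2$ is optimal. The argument also relies on the least squares form of SIR and does not cover methods based on inverse second moments.

\appendix
\section{Proofs}

Since $a\ge20\sqrt k$, the definitions in (\ref{const}) give
\begin{equation}\label{num}
t+3\le\tfrac54a,\qquad T\le e^{a^2},\qquad u_0\le a^8e^{a^2},\qquad
u_0\alpha^{-3}\le a^{20}e^{a^2}\le e^{2a^2}.
\end{equation}

\subsection{Proof of Theorem \ref{thm.sketch}}

\begin{lem}\label{lem.scale}
At every node, (S1) stops after at most $1+n\log_2(1+mk\tau^2)$ updates. Moreover:
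\begin{itemize}\itemsep=0pt
\item[(i)] $0\preceq\Pi_S\preceq I$ and $\tr(\Pi_S)\le k$ for all $S\in\LL$;
\item[(ii)] $\overline\Pi\preceq(2/m)I$;
\item[(iii)] $\|Rx\|\le\|x\|$ and $\|(I-P_F)x\|\le\sqrt2\,\|Rx\|$ for all $x$.
\end{itemize}
\end{lem}

\begin{proof}
Inversion reverses the positive definite order, so $G\mapsto U_S(G)$ is increasing. As $G_1\succeq G_0$, the sequence $G_i$ is increasing. Also $U_S(G)\preceq\tau^2Z_SZ_S^\top\preceq k\tau^2I$, so $\det G_i\le(1+mk\tau^2)^n$. If $G_{i+1}\not\preceq2G_i$, all eigenvalues of $G_i^{-1}G_{i+1}$ are at least one and one exceeds two. The determinant then more than doubles, which bounds the number of updates.

Part (i) follows from
\begin{equation}\label{pi}
\Pi_S=(RZ_S)\big\{(RZ_S)^\top(RZ_S)+\tau^{-2}I_k\big\}^{-1}(RZ_S)^\top .
\end{equation}
At termination, $G\preceq I+m\overline U(G)\preceq2G$. Since $RGR^\top=I$,
\begin{equation}\label{sandwich}
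I\preceq RR^\top+m\overline\Pi\preceq2I ,
\end{equation}
which gives (ii). The first inequality in (iii) holds because $G\succeq I$.

For the second we use Maurey's averaging argument. Let $D_i=\sum_{l\le i}(\Pi_{S^{(l)}}-\overline\Pi)$. By (i), the average of $\|D_i+\Pi_S-\overline\Pi\|_F^2$ over $S\in\LL$ is at most $\|D_i\|_F^2+k$. Hence $\|D_J\|_F^2\le Jk$ and $(m/J)\|D_J\|_F\le1/2$. By (\ref{sandwich}), $RR^\top+(m/J)\sum_l\Pi_{S^{(l)}}\succeq I/2$. Equivalently,
\[
\widehat G:=I+\frac mJ\sum_{l=1}^JU_{S^{(l)}}(G)\succeq G/2 .
\]
The symmetric matrix $\widehat G$ acts as the identity on the orthogonal complement of $\rmspan(Z_F)$. Therefore $I-P_F\preceq\widehat G^{-1}\preceq2G^{-1}=2R^\top R$.
\end{proof}

\begin{lem}[dichotomy]\label{lem.dich}
Let $v=v_1+v_2$ have unit length, where $v_i=Z_{S_i}b^{(i)}$, $\|b^{(i)}\|\le\tau$, and $S_1,S_2\in\LL$.
\begin{itemize}\itemsep=0pt
\item[(a)] If $\|Rv_1\|\le4a$, then $\max_{i=1,2}\|P_{F\cup S_i}v\|^2\ge\alpha$.
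\item[(b)] If $\|Rv_1\|>4a$, then with probability at least $1/2$ some child of $\LL$ contains both $S_1$ and $S_2$.
\end{itemize}
\end{lem}

\begin{proof}
(a) We have $\|Rv_2\|\le\|Rv_1\|+\|Rv\|\le4a+1$. Write
\[
v=P_Fv+(I-P_F)v_1+(I-P_F)v_2 .
\]
Each term lies in the span of $Z_{F\cup S_1}$ or of $Z_{F\cup S_2}$. By Lemma~\ref{lem.scale}(iii), their lengths sum to at most $1+\sqrt2(8a+1)\le12a$. Taking the inner product with $v$ gives $1\le12a\max_i\|P_{F\cup S_i}v\|$.

(b) Put $y_1=Rv_1$ and $y_2=-Rv_2$, so that $\|y_1-y_2\|\le1$. Let $e=y_1/\|y_1\|$ and $w_i=y_i/(\|y_i\|^2+1)^{1/2}$. Then $\|w_i\|\le1$ and
\begin{equation}\label{align}
e^\top w_i\ge\frac{\|y_1\|-1}{\|y_1\|+2}\ge1-\frac{3}{4a},\qquad i=1,2 .
\end{equation}
By (\ref{pi}) and the Cauchy--Schwarz inequality, every $g$ satisfies
\begin{equation}\label{cs}
g^\top\Pi_{S_i}g\ge\frac{(g^\top y_i)^2}{\|y_i\|^2+\tau^{-2}\|b^{(i)}\|^2}\ge(g^\top w_i)^2 .
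\end{equation}

Consider one draw $g=\zeta e+g^\perp$, where $\zeta=e^\top g$ is independent of $g^\perp$. The event $\zeta\in[t+2,t+3]$ has probability at least $e^{-(t+3)^2/2}/3$. Condition on a value of $\zeta$ in this interval.

We first show that the cell is likely to contain both halves. By (\ref{num}) and (\ref{align}), $\zeta e^\top w_i\ge t+1$. The centered variable $w_i^\top g^\perp$ has variance at most $1-(e^\top w_i)^2\le3/(2a)\le1/8$. By Chebyshev's inequality, $g^\top w_i\ge t$ for both $i$ with probability at least $3/4$. By (\ref{cs}), the cell then contains $S_1$ and $S_2$.

We next show that the cell is likely to be small. By Lemma~\ref{lem.scale}(ii), the proportion of $S\in\LL$ with $e^\top\Pi_Se>(t+3)^{-2}$ is at most $2(t+3)^2/m=e^{-a^2/2}$. Any other $S$ has $\zeta\|\Pi_S^{1/2}e\|\le1$, so it enters the cell only if
\[
\|\Pi_S^{1/2}g^\perp\|\ge t-1=a+\sqrt k .
\]
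The left side is a $1$-Lipschitz function of a standard normal vector, and its mean is at most $\sqrt k$ by Lemma~\ref{lem.scale}(i). By Gaussian concentration, this event has probability at most $e^{-a^2/2}$. The expected size of the cell is thus at most $2e^{-a^2/2}|\LL|=\gamma|\LL|/4$. By Markov's inequality, its size is at most $\gamma|\LL|$ with probability at least $3/4$.

Hence one draw yields a child containing $S_1$ and $S_2$ with probability at least $e^{-(t+3)^2/2}/6\ge1/T$. Among $T$ independent draws, at least one does so with probability at least $1-\exp(-1)>1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.sketch}]
We may assume $\|v\|=1$. Cover the support of $b$ by two $k$-sets $S_1,S_2$, and divide $b$ into two parts with disjoint supports inside these sets. Lemma~\ref{lem.dich} then applies at every node that contains $S_1$ and $S_2$.

We claim that the subtree of such a node at depth $l$ reports a successful candidate with probability at least $2^{-(l_*-l)}$. In case (a), the node itself reports one. In case (b), a child containing both sets exists with probability at least $1/2$. This forces $l<l_*$, and the subtree of the first such child uses fresh draws. The claim follows by downward induction on $l$. So each tree succeeds with probability at least $2^{-l_*}$, and all trees fail with probability at most $p^{-2}$.

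The lists at depth $l$ of one tree have total size at most $p^k(T\gamma)^l$. Since $T\gamma\ge2$ and there are at most $2^{l_*+2}\log p$ trees, the total size of all lists is at most $8p^k(2T\gamma)^{l_*}\log p$. Using $t+3\le a+5\sqrt k$ and $a\ge20\sqrt k$,
\[
\log(2T\gamma)\le5+5a\sqrt k+12.5k\le6a\sqrt k,\qquad \log(1/\gamma)\ge0.49a^2 .
\]
The ratio of these two logarithms is at most $13\sqrt k/a\le\eta$. Thus $(2T\gamma)^{l_*}\le p^{\eta k}$, which bounds the number of candidates.

At a node, one update in (S1), including the stopping test, costs $O(k^3n^3|\LL|)$. Steps (S2)--(S3) cost $O\{(J+T)n^2|\LL|\}$. By Lemma~\ref{lem.scale} and (\ref{num}), the node costs $O\{e^{2a^2}n^4|\LL|\log(2\tau)\}$. Summing over nodes completes the proof.
\end{proof}

\subsection{Accuracy of the envelope}

From now on, $C$ and $C_1$ depend only on $(\sigma,\pi_0)$. Note that $H\le1/\pi_0$. Put $\xi_h=W_h-\beta_h^\top X$. For any $b$, (D2) gives $E(b^\top X|B^\top X)=b_0^\top X$ with $b_0\in\rmspan(B)$. Then (\ref{sdr}) gives
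\[
E(\xi_h\,b^\top X)=E(\xi_h\,b_0^\top X)=0 .
\]
Also $\|\beta_h\|_\Sigma\le1$, so $\xi_h$ has sub-Gaussian norm at most $C$.

For the batch under discussion, let $\langle\cdot,\cdot\rangle_*$ be the empirical inner product, with norm $\|\cdot\|_*$ and distance $\dist_*$. We abbreviate $\|b^\top X\|_*$ to $\|b\|_*$.

\begin{lem}\label{lem.conc}
Let $\V$ be a fixed subspace of dimension at most $q$, let $x\ge1$, and let the batch have size $n'\ge q+x$. Put $\epsilon=C\{(q+x)/n'\}^{1/2}$. With probability at least $1-Ce^{-x}$, for all $b\in\V$ and all $h$,
\begin{equation}\label{good}
\big|\|b\|_*^2-\|b\|_\Sigma^2\big|\le\epsilon\|b\|_\Sigma^2,\qquad
|\langle\xi_h,b^\top X\rangle_*|\le\epsilon\|b\|_\Sigma .
\end{equation}
\end{lem}

\begin{proof}
If $\|b\|_\Sigma=1$, then $(b^\top X)^2-1$ and $\xi_hb^\top X$ are centered with sub-exponential norms at most $C$. By Bernstein's inequality, each sample mean exceeds $C(y/n')^{1/2}$ in absolute value with probability at most $2e^{-y}$, for $y\le3n'$. Take $y=x+q\log9$ and a union bound over a $1/4$-net of the unit sphere of $\V$ with at most $9^q$ points. The supremum of a linear or quadratic form over the sphere is at most twice its maximum over such a net (Vershynin, 2018, Sections~2.8 and 4.4).
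\end{proof}

Let $Q_h(b)=\|W_h-b^\top X\|_*^2$ and $\nu=\epsilon/\sqrt{1-\epsilon}$. If (\ref{good}) holds for $b-\beta_h$, expanding the square gives
\begin{equation}\label{quad}
\big|Q_h(b)-Q_h(\beta_h)-\|b-\beta_h\|_*^2\big|\le2\nu\|b-\beta_h\|_* .
\end{equation}
If (\ref{good}) also holds for $b'-\beta_h$, completing squares shows that
\begin{equation}\label{basic}
Q_h(b)\le Q_h(b')\quad\Longrightarrow\quad\|b-\beta_h\|_*\le\|b'-\beta_h\|_*+2\nu .
\end{equation}

\begin{lem}\label{lem.env}
Under the assumptions of Theorem~\ref{thm.main}, with probability at least $1-C/p$,
\[
\dist_\Sigma\big(\beta_h,\rmspan\{e_j:j\in\widehat\A\}\big)^2\le C\Delta_n\qquad\text{for all }h .
\]
\end{lem}

\begin{proof}
Fix $h$ and omit it from the notation. Let $r_l=\dist_\Sigma(\beta,\rmspan(\widehat\beta_l))$, which never exceeds one. Since $\widehat\beta_L$ is supported on $\widehat\A$, it suffices to bound $r_L$.

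Put $\epsilon_l=C_1(u_0\log p/n_l)^{1/2}$, with $C_1\ge1$ large. Let $l_0$ be the last stage with $\epsilon_l>\alpha/8$. Such a stage exists because $n_1=0$.

Fix $l>l_0$ and condition on the earlier stages. For $|E|\le u_0$, define
\[
\U_E=\rmspan\{\widehat\beta_{l-1},\,e_j:j\in E\},\qquad \V_E=\U_E+\rmspan(\beta).
\]
Apply Lemma~\ref{lem.conc} with $q=u_0+2$ and $x=(u_0+2)\log p$ to the at most $p^{u_0}$ maximal sets $E$. With probability at least $1-Cp^{-2}$, (\ref{good}) holds on every $\V_E$ with $\epsilon=\epsilon_l$. We work on this event.

Let $v$ be the residual of $n_l^{-1/2}\bm X\beta$ after projection onto $\bm X\widehat\beta_{l-1}$. Then
\[
\|v\|\le\sqrt{1+\epsilon_l}\;r_{l-1},\qquad \dist_*(\beta,\U_E)=\|v-P_Ev\| .
\]
Moreover $v=\sum_{j\in\A}b_jz_j$, where $b_j=(e_j^\top\beta)\|e_j\|_*$. By (\ref{good}) and (D3),
\[
\|b\|^2\le2\sum_{j\in\A}(e_j^\top\beta)^2\Sigma_{jj}\le2\kappa^2\|\beta\|_\Sigma^2\le2\kappa^2 .
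\]
If $\|v\|\ge n^{-1/2}$, then $\|b\|\le\tau\|v\|$, and Theorem~\ref{thm.sketch} applies conditionally on the batch. If $\|v\|<n^{-1/2}$, every candidate has $\dist_*(\beta,\U_E)\le n^{-1/2}$. In both cases, except with probability $p^{-2}$, some candidate satisfies
\[
\dist_*(\beta,\U_E)\le\sqrt{1-\alpha}\,\|v\|+n^{-1/2}.
\]
The vector $\widehat\beta_l$ minimizes $Q$ over the union of the candidate spaces $\U_E$. By (\ref{basic}), (\ref{good}) and $n^{-1/2}\le\epsilon_l\le\alpha/8$,
\begin{equation}\label{contract}
r_l\le\Big\{\frac{(1-\alpha)(1+\epsilon_l)}{1-\epsilon_l}\Big\}^{1/2}r_{l-1}+4\epsilon_l
\le\theta r_{l-1}+4\epsilon_l .
\end{equation}
Since $L\le e^{2a^2}\log p\le n\le p$, inequality (\ref{contract}) holds for all $h$ and all $l>l_0$ with probability at least $1-C/p$.

Let $\delta=u_0\log p/(\alpha^3n)$. By (\ref{num}), $\delta\le\Delta_n\le1$. For $l>l_0$ we have $n_l\ge\alpha n\theta^{L-l}/16$, so $\epsilon_l\le4C_1\alpha\sqrt\delta\,\theta^{-(L-l)/2}$. By the definition of $l_0$,
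\[
\alpha n\theta^{L-l_0}/8<n_{l_0}+1\le65C_1^2u_0\alpha^{-2}\log p ,
\]
so $\theta^{L-l_0}\le520C_1^2\delta$. Iterating (\ref{contract}) and using $1-\sqrt\theta\ge\alpha/8$ gives
\[
r_L\le\theta^{L-l_0}+4\sum_{l>l_0}\theta^{L-l}\epsilon_l
\le520C_1^2\delta+128C_1\sqrt\delta\le C\sqrt{\Delta_n}. \qedhere
\]
\end{proof}

\subsection{Proofs of Theorems \ref{thm.screen} and \ref{thm.main}}

By (\ref{num}),
\[
|\widehat\A|\le HLu_0\le5He^{2a^2}\log n\le5Hn\Delta_n .
\]
The held-out data are independent of $\widehat\A$. Apply Lemma~\ref{lem.conc} to them, with $\V=\rmspan\{e_j:j\in\widehat\A\cup\A\}$ and $x=\log p$. Apply also Hoeffding's inequality to the $\widehat\pi_h$. With probability at least $1-C/p$, the conclusion of Lemma~\ref{lem.env} holds, (\ref{good}) holds on $\V$ with $\epsilon\le C\sqrt{\Delta_n}\le1/2$, and $\pi_h/2\le\widehat\pi_h\le2\pi_h$ for all $h$. We work on this event, where $\nu^2\le C\Delta_n$.

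Let $\widetilde\beta_h$ minimize $Q_h$ over the envelope. For $b$ in the envelope,
\begin{equation}\label{sirls}
b^\top\Big(\sum_h\widehat\pi_h\bar X_h\bar X_h^\top\Big)b
=\sum_h\frac{\langle W_h,b^\top X\rangle_*^2}{\widehat\pi_h}
=\sum_h\frac{\langle\widetilde\beta_h^\top X,b^\top X\rangle_*^2}{\widehat\pi_h}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm.screen}]
If $j\notin\widehat\A$, the envelope lies in $\{b:b_j=0\}$. Lemma~\ref{lem.env} then gives $\omega_j\le C\Delta_n$, which proves (a).

Under the hypothesis of (b), part (a) gives $\A\subseteq\widehat\A$. Let $\widetilde\beta_h^{(j)}$ minimize $Q_h$ over the vectors supported on $\widehat\A\setminus\{j\}$. By (\ref{sirls}) and the Pythagorean theorem,
\[
\widehat\omega_j=\sum_h\widehat\pi_h^{-1}\big\{Q_h(\widetilde\beta_h^{(j)})-Q_h(\widetilde\beta_h)\big\}.
\]
If $j\notin\A$, then $Q_h(\widetilde\beta_h^{(j)})\le Q_h(\beta_h)$, while (\ref{quad}) gives $Q_h(\widetilde\beta_h)\ge Q_h(\beta_h)-\nu^2$. Hence $\widehat\omega_j\le C\Delta_n<c$.

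If $j\in\A$, then $Q_h(\widetilde\beta_h)\le Q_h(\beta_h)$, and (\ref{quad}) gives
\begin{align*}
Q_h(\widetilde\beta_h^{(j)})-Q_h(\beta_h)
&\ge\tfrac12\|\widetilde\beta_h^{(j)}-\beta_h\|_*^2-2\nu^2\\
&\ge\tfrac14\dist_\Sigma\big(\beta_h,\{b:b_j=0\}\big)^2-2\nu^2 .
\end{align*}
Hence $\widehat\omega_j\ge\omega_j/8-C\Delta_n>c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}]
By (\ref{basic}) and Lemma~\ref{lem.env},
\[
D^2:=\sum_h\widehat\pi_h^{-1}\|\widetilde\beta_h-\beta_h\|_*^2\le C\Delta_n .
\]
By (\ref{sirls}), $\widehat{\mathcal S}=\rmspan(\widehat B)$ is a leading principal subspace of the vectors $\widehat\pi_h^{-1/2}\widetilde\beta_h$ in the empirical inner product. It therefore minimizes $\sum_h\widehat\pi_h^{-1}\dist_*(\widetilde\beta_h,\mathcal S)^2$ over the subspaces $\mathcal S\subseteq\V$ of dimension at most $d$. The choice $\mathcal S=\rmspan(B)$ shows that the minimum is at most $D^2$. By the triangle inequality,
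\[
\sum_h\widehat\pi_h^{-1}\dist_*(\beta_h,\widehat{\mathcal S})^2\le4D^2,
\qquad\text{so}\qquad
\sum_h\pi_h^{-1}\dist_\Sigma(\beta_h,\widehat{\mathcal S})^2\le16D^2 .
\]
Normalize $B^\top\Sigma B=I_d$ and write $\Gamma=BN$. Condition (D2) gives $NN^\top\succeq\lambda I_d$. The last sum is therefore at least $\lambda\,\ell(\widehat B,B)$, which proves the error bound.

For the cost, there are at most $HL$ sketches, and each candidate regression costs $O(n^3)$. We have $e^{2a^2}\log p\le n$. In particular $a^2\le\log n$, so
\[
L\log(2\tau)\le C(\log n)^3\log(2\kappa)\le Cn\log(2\kappa).
\]
By Theorem~\ref{thm.sketch}, the envelope costs at most $Cn^6p^{(1+\eta)k}\log(2\kappa)$. The final SIR step involves $O(n)$ covariates and is of lower order.
\end{proof}

The claim in Section~\ref{sec.tune} follows on the same event. In the empirical inner product, the matrix with columns $\widehat\pi_h^{-1/2}\beta_h$ has rank $d$, and its $d$-th singular value is at least $\sqrt\lambda/2$. By Weyl's inequality, the $d$-th held-out eigenvalue is at least $(\sqrt\lambda/2-D)^2>c$, and the next is at most $D^2<c$.

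\subsection{Proof of Proposition \ref{prop.lower}}

Let $X\sim N(0,I_p)$ and $Y=b^\top X+\varepsilon$, with independent standard normal noise. Let $b$ range over
\[
b^{(j)}=\sqrt{1-\delta^2}\,e_1+\delta e_j,\quad j=2,\ldots,p,\qquad
\delta^2=\min\Big\{\frac12,\frac{\log(p-1)}{4n}\Big\}.
\]
With two slices divided at zero, (D1)--(D3) hold with $\sigma^2=8/3$, $\pi_0=1/2$ and $\lambda=1/\pi$. The Kullback--Leibler divergence between any two of the sample laws is $n\delta^2$. By Fano's inequality, every rule for identifying $j$ errs, for some $j$, with probability at least
\[
1-\frac{n\delta^2+\log2}{\log(p-1)}\ge\frac12 .
\]
Here $\ell^{1/2}$ is the sine of the angle between two lines, which is a metric. The lines spanned by distinct $b^{(j)}$ are at distance at least $\delta$. An estimate with $\ell<\delta^2/4$ would therefore identify $j$, and the result follows. \qed

\section*{References}
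\begin{description}\itemsep=0pt
\item Andoni, A. and Razenshteyn, I. (2015). Optimal data-dependent hashing for approximate near neighbors. \emph{Proceedings of STOC}.

\item Becker, A., Ducas, L., Gama, N. and Laarhoven, T. (2016). New directions in nearest neighbor searching with applications to lattice sieving. \emph{Proceedings of SODA}.

\item Chandrasekaran, G., Meka, R. and Stavropoulos, K. (2025). Sparse linear regression is easy on random supports. arXiv preprint.

\item Chen, C. H. and Li, K. C. (1998). Can SIR be as popular as multiple linear regression? \emph{Statistica Sinica}, 8, 289--316.

\item Chen, Y., Wiesel, A. and Hero, A. O. (2011). Robust shrinkage estimation of high-dimensional covariance matrices. \emph{IEEE Transactions on Signal Processing}, 59, 4097--4107.

\item Cook, R. D. (1994). On the interpretation of regression plots. \emph{Journal of the American Statistical Association}, 89, 177--189.

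\item Cook, R. D., Li, B. and Chiaromonte, F. (2007). Dimension reduction in regression without matrix inversion. \emph{Biometrika}, 94, 569--584.

\item Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. \emph{Journal of Computer and System Sciences}, 65, 612--625.

\item Har-Peled, S., Indyk, P. and Mahabadi, S. (2018). Approximate sparse linear regression. \emph{Proceedings of ICALP}.

\item Hopkins, M., Kane, D., Lovett, S. and Mahajan, G. (2020). Point location and active learning: learning partitions almost optimally. \emph{Proceedings of FOCS}.

\item Hung, H. and Huang, S. Y. (2019). Sufficient dimension reduction via random-partitions for the large-$p$-small-$n$ problem. \emph{Biometrics}, 75, 245--255. arXiv:1703.07246.

\item Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2023). Feature adaptation for sparse linear regression. \emph{Advances in Neural Information Processing Systems}, 36.

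\item Li, K. C. (1991). Sliced inverse regression for dimension reduction. \emph{Journal of the American Statistical Association}, 86, 316--327.

\item Lin, Q., Li, X., Huang, D. and Liu, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. \emph{The Annals of Statistics}, 49, 1--20.

\item Lin, Q., Zhao, Z. and Liu, J. S. (2019). Sparse sliced inverse regression via Lasso. \emph{Journal of the American Statistical Association}, 114, 1726--1739.

\item Price, E., Silwal, S. and Zhou, S. (2022). Hardness and algorithms for robust and sparse optimization. \emph{Proceedings of ICML}.

\item Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Transactions on Information Theory}, 57, 6976--6994.

\item Tan, K., Shi, L. and Yu, Z. (2020). Sparse SIR: optimal rates and adaptive estimation. \emph{The Annals of Statistics}, 48, 64--85.

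\item Tian, Y. and Feng, Y. (2023). RaSE: a variable screening framework via random subspace ensembles. \emph{Journal of the American Statistical Association}, 118, 457--468.

\item Tyler, D. E. (1987). A distribution-free $M$-estimator of multivariate scatter. \emph{The Annals of Statistics}, 15, 234--251.

\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\item Yu, Z., Dong, Y. and Zhu, L. X. (2016). Trace pursuit: a general framework for model-free variable selection. \emph{Journal of the American Statistical Association}, 111, 813--821.

\item Zeng, J., Mai, Q. and Zhang, X. (2024). Subspace estimation with automatic dimension and variable selection in sufficient dimension reduction. \emph{Journal of the American Statistical Association}, 119, 343--355.

\item Zhang, J., Wu, R. and Chen, X. (2026). Optimal sparse sliced inverse regression via random projection. \emph{Journal of Computational and Graphical Statistics}, 35, 782--794.

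\item Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. \emph{Proceedings of COLT}.
\end{description}

\end{document}
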